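# The Maximum Number of Strict Local Minimizers in Continuous Variable Programming with Convex Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the strict local minimizers of a variable programming problem in $R^n$ whose objective function is continuous and whose $k\ge2$ pieces are convex. Their number is at most $2^k-1-\sum_{r=1}^{k-1}C(k,r+1,r)$, where the $C(k,r+1,r)$ are the covering numbers of design theory. This bound is attained if and only if $n\ge k-1$. For fixed $n$ and $k\to\infty$, the maximum is asymptotic to $\frac{n}{n+1}\binom{k}{n+1}$. Both lower bounds are realized by strongly convex polynomial pieces, and both upper bounds remain valid under convex constraints.

*Mathematics subject classification:* 90C30, 90C26, 52A35, 05B40.

*Key words:* Variable programming, Continuous selection, Local minimizer, Covering design.

## 1. Introduction

Let $n\ge1$, $k\ge2$ and $K=\{1,\dots,k\}$. Given pieces $f_i$ and selectors $q_i$ on $R^n$, put

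$$\varphi(x)=\max_{i\in I(x)}f_i(x),\qquad I(x)=\{i\in K \mid q_i(x)=\max_{l\in K}q_l(x)\}.\tag{1.1}$$

The variable programming problem of Jiao et al. [8] is

$$\min_{x\in X}\varphi(x).\tag{1.2}$$

We have $X=R^n$ in the unconstrained problem (VPI), and $X=\{x\mid c_1(x)\le0,\dots,c_p(x)\le 0\}$ in the constrained problem (VPII). Throughout, the $f_i$ and $c_j$ are real-valued and convex, the $q_i$ are continuous, and $X\ne\emptyset$.

In [14], Wang and Wang characterized the continuity of $\varphi$ and studied conditions for strict local minimality. Their Remark 2.1 points out that convex pieces yield only local minimizers, and their Example 2.2 is a continuous problem with two convex pieces and two strict local minimizers. We ask how many there can be with $k$ pieces.

Let $N(k,n)$ be the largest number of strict local minimizers of (VPI) when $\varphi$ is continuous. Let $C(k,r+1,r)$ be the least size of a family of $(r+1)$-subsets of $K$ such that every $r$-subset lies in one of them, and put

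$$M(k)=2^k-1-\sum_{r=1}^{k-1}C(k,r+1,r).\tag{1.3}$$

We prove that

$$N(k,n)\le M(k),\quad\text{with equality if and only if } n\ge k-1,\tag{1.4}$$

and that, for fixed $n$ and $k\to\infty$,

$$N(k,n)=\Big(\frac{n}{n+1}+O(k^{-1/2})\Big)\binom{k}{n+1}.\tag{1.5}$$

The closest earlier results known to us concern continuous piecewise functions. Cui and Pang [3] showed that several classes of piecewise programs have finitely many local minimum values. For polynomial pieces, Guo et al. [7] bounded the number of components of the critical set in terms of $k$, $n$ and the degree. For affine pieces, Zanotti [16] bounded the number of regions of linearity by $O(k^{n+1})$, and the min-max representation of [1,10] gives at most $\binom{k}{\lfloor k/2\rfloor}$ strict local minimizers. For strictly convex pieces, counting bases as in [9] gives the bound $\sum_{j=1}^{n+1}\binom kj$. By (1.4), convex pieces can exceed the affine bound by a factor of order $\sqrt k$. By (1.5), the count of bases is not asymptotically sharp in any fixed dimension.

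An *index set* is a nonempty subset $S$ of $K$. Write

$$F_S=\max_{i\in S}f_i,\qquad v(S)=\inf_XF_S,\qquad S(x)=\{i\in K\mid f_i(x)\le\varphi(x)\}.$$

**Lemma 1.1.** *A local minimizer $x$ of (1.2) minimizes $F_{S(x)}$ on $X$, and $v(S(x))=\varphi(x)$. If $x$ is strict, then it is the only minimizer of $F_{S(x)}$, and for each $T\supsetneq S(x)$ the infimum $v(T)$ is attained and exceeds $v(S(x))$.*

*Proof.* For $y$ near $x$, continuity of the $q_i$ gives $I(y)\subseteq I(x)\subseteq S(x)$. Hence $F_{S(x)}\ge\varphi$ near $x$, with equality at $x$. The assertions about $F_{S(x)}$ follow by convexity. A convex function with a unique minimizer on $X$ has compact sublevel sets in $X$, so $F_T\ge F_{S(x)}$ attains its infimum. Finally, $F_T>\varphi(x)$ both at $x$ and on $X\setminus\{x\}$. □

Call $\psi$ a *continuous selection* if it is continuous and $\psi(x)\in\{f_1(x),\dots,f_k(x)\}$ for all $x$.

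**Lemma 1.2.** *If closed sets $C_1,\dots,C_k$ cover $R^n$, there are convex $C^\infty$ selectors with $I(x)=\{i\mid x\in C_i\}$. In particular, every continuous selection has the form (1.1) with such selectors.*

*Proof.* A sum of bump functions with sufficiently small coefficients gives a $C^\infty$ function $\rho_i\ge0$ with zero set $C_i$ and $\|\nabla^2\rho_i\|\le1$. Take $q_i=\|x\|^2-\rho_i$. For a continuous selection $\psi$, use $C_i=\{\psi=f_i\}$. □

Let $\prec$ be a linear order of the index sets that extends strict inclusion. For $S\ne K$, define the *parent* $\pi(S)$ as the first proper superset of $S$. Then $|\pi(S)|=|S|+1$, and the index sets form a tree with root $K$. The order is *admissible* if, in addition, $v(S)<v(T)$ implies $S\prec T$. Such orders exist, since we may sort by $v$ and then by cardinality.

**Lemma 1.3.** *Let $\varphi$ be continuous on $X$ and let $\prec$ be admissible. If $x\ne x'$ are strict local minimizers of (1.2), then $S(x')$ is neither $S(x)$ nor an ancestor of $S(x)$. Hence the number of strict local minimizers is at most the number of leaves.*

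*Proof.* Put $S_m=\pi^m(S(x))$ and $v_m=v(S_m)$. By Lemma 1.1, $S(x')\ne S_0$, every $v_m$ is attained, and $v_0<v_1$. It suffices to prove the following claim for $m\ge1$, since it rules out $S(x')=S_m$:

> Every minimizer $z$ of $F_{S_m}$ on $X$ is a limit of points $y\in X$ with $\varphi(y)<v_m$.

We use induction. If $v_m=v_{m-1}$, then $m\ge2$ and $z$ also minimizes $F_{S_{m-1}}$, so the claim holds. Otherwise consider the convex set

$$E=\{(y,\tau)\in X\times R\mid F_{S_{m-1}}(y)<\tau<v_m\}.$$

For $j\notin S_{m-1}$, the definition of the parent gives $v(S_{m-1}\cup\{j\})\ge v_m$. Thus on $E$ we have $f_j(y)\ge v_m>\tau$ for $j\notin S_{m-1}$, and $f_i(y)<\tau$ for $i\in S_{m-1}$. So the continuous function $\varphi(y)-\tau$ has no zero on $E$, and its sign is constant.

Let $z'$ minimize $F_{S_{m-1}}$. Then $\varphi(z')\le v_{m-1}$, either because $z'=x$ or by induction and continuity. Since $(z',\tau)\in E$ for $v_{m-1}<\tau<v_m$, the sign is negative. Every $y$ in the segment $(z,z']$ satisfies $F_{S_{m-1}}(y)<v_m$, and therefore $\varphi(y)<v_m$. □

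## 2. Local Minimizers of Unconstrained Variable Programming

We begin with the upper bounds. Their proofs are written for a general $X$, for use in Section 3.

**Theorem 2.1.** *We have $N(k,n)\le M(k)$, and the inequality is strict if $n\le k-2$.*

*Proof.* Fix an admissible order. The non-leaves of cardinality $r+1$ are the parents of the $r$-sets, so there are at least $C(k,r+1,r)$ of them. Hence the tree has at most $M(k)$ leaves, and Lemma 1.3 applies.

Let $n\le k-2$, and suppose that there are $M(k)$ strict local minimizers. Then the path from each leaf to the root contains a set $S(x)$. Let $L$ be the last set of cardinality $k-1$. It is a leaf, because each $L\setminus\{j\}$ lies in the earlier set $K\setminus\{j\}$. So $L$ or $K$ has the form $S(x)$.

Helly's theorem, applied to the sets $\{y\in X\mid f_i(y)<\tau\}$ for $\tau>v(L)$, gives $v(K)=v(L)$. Thus Lemma 1.1 excludes $L$. All singletons are leaves, so $M(k)\ge2$, and Lemma 1.3 excludes $K$. This is a contradiction. □

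The next proof groups the index sets into intervals, as in Wegner's collapsing of nerves [15] and in [9].

**Theorem 2.2.** *For all $k$ and $n$,*

$$N(k,n)\le\frac{1}{n+1}\Big(1+n\sum_{j=1}^{n+1}\binom kj\Big).\tag{2.1}$$

*Proof.* Put $\tilde f_i=f_i+\eta\|x\|^2+\xi_i$ and $w(S)=\min_X\max_{i\in S}\tilde f_i$. Fix a small $\eta>0$ and an open neighborhood of $\xi=0$ on which $v(S)<v(T)$ implies $w(S)<w(T)$. In this neighborhood, choose $\xi$ so that $w$ takes as many values as possible.

Call $B$ a *basis* if $w$ is smaller on every index set properly contained in $B$. Helly's theorem gives $|B|\le n+1$.

Distinct bases have distinct values. Indeed, suppose that $w(B)=w(B')$ and $i\in B\setminus B'$. As a function of $\xi_i$, the number $w(B)$ is convex and takes smaller values for very negative $\xi_i$. A small increase of $\xi_i$ therefore raises $w(B)$, fixes $w(B')$, and keeps distinct values distinct. This contradicts the choice of $\xi$.

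Every index set contains a basis of the same value, and the two have the same unique minimizer. Hence the sets of value $w(B)$ form an interval $\{S\mid B\subseteq S\subseteq T\}$. Here $T=\{i\mid\tilde f_i(x_B)\le w(B)\}$, where $x_B$ is the minimizer for $B$. Call $T$ the *top* of the interval.

Sort the index sets by $w$ and then by cardinality. This order is admissible, and each top is an ancestor of the other members of its interval. Join each top $T'\ne K$ to the top of the interval containing $\pi(T')$. This gives a tree with $V\le\sum_{j=1}^{n+1}\binom kj$ vertices. For a strict local minimizer $x$, the set $S(x)$ is a top by Lemma 1.1. By Lemma 1.3, it suffices to bound the number $\ell$ of leaves of the new tree.

Let $T'$ be a child of the top $T$ with basis $B$. Then $T'\subset T$ and $w(T')<w(T)$, so some $b\in B$ is not in $T'$. The set $T\setminus\{b\}$ contains $T'$. Its value is less than $w(T)$, so it precedes $\pi(T')$. Therefore $T'=T\setminus\{b\}$.

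Thus each vertex has at most $n+1$ children. Hence $V-1\le(n+1)(V-\ell)$, which gives (2.1). □

For the lower bounds we construct the sublevel sets first and the functions afterwards. For any sets $P_i$, $i\in K$, write $P_S=\bigcap_{i\in S}P_i$.

A *scheme* is a family of compact convex sets $B_i^\nu\subset R^n$, for $i\in K$ and $1\le\nu\le J$, each empty or with nonempty interior, such that $B_i^\nu\subseteq\operatorname{int}B_i^{\nu+1}$. A *thread* is a chain of index sets $S^1\subseteq\dots\subseteq S^{J+1}$ such that

$$W^\nu:=B^\nu_{S^\nu}\subseteq\operatorname{int}B_b^\nu\qquad\text{for } b\in S^{\nu+1}\setminus S^\nu,\quad 1\le\nu\le J.\tag{2.2}$$

We call $W^\nu$ the *cell* of the thread at time $\nu$. Note that $W^\nu\subseteq\operatorname{int}W^{\nu+1}$. Two threads are *separated* if, at some time, their cells are disjoint and both have nonempty interior.

**Lemma 2.1.** *If a scheme has $N\ge1$ pairwise separated threads, then some continuous selection of $k$ strongly convex polynomials has at least $N$ strict local minimizers.*

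*Proof. Step 1: convex functions.* We use a finite form of the classical construction of convex functions from nested level sets [4]. Let $\kappa_i^\nu+1$ be the gauge of $B_i^\nu$ about an interior point, and let $\kappa_i^\nu\equiv1$ if $B_i^\nu=\emptyset$. Starting from $f_i^0=0$, $\tau_0=0$ and $B_i^0=\emptyset$, define

$$f_i^\nu=\max\{f_i^{\nu-1},\ \tau_\nu+L_\nu\kappa_i^\nu\}.$$

Here $\tau_\nu>\tau_{\nu-1}$ is chosen to exceed each $f_i^{\nu-1}$ on $B_i^\nu$. Then $L_\nu>0$ is chosen so large that $\tau_\nu+L_\nu\kappa_i^\nu\le0$ on $B_i^{\nu-1}$. By induction, $f_i=f_i^J$ satisfies

$$\{f_i\le\tau_\nu\}=B_i^\nu,\qquad\{f_i<\tau_\nu\}=\operatorname{int}B_i^\nu\qquad(1\le\nu\le J).$$

From now on we define the cells by $W^\nu=\{F_{S^\nu}\le\tau_\nu\}$, and we use only two properties:

(i) $f_b<\tau_\nu$ on $W^\nu$ for $b\in S^{\nu+1}\setminus S^\nu$.

(ii) For any two of the threads, $(S^\nu)$ and $(T^\nu)$, there is a time $\nu$ with $\min F_{S^\nu}<\tau_\nu$, $\min F_{T^\nu}<\tau_\nu$ and $\min F_{S^\nu\cup T^\nu}>\tau_\nu$.

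*Step 2: polynomials.* After rescaling, all $B_i^J$ lie in the open unit ball. By compactness, (i) and (ii) survive any continuous perturbation that is uniformly small on the closed unit ball and keeps $f_i>\tau_J$ outside it.

Mollify $f_i$, add a small multiple of $\|x\|^2$, and approximate in $C^2$. This gives a polynomial that is close to $f_i$ and has positive definite Hessian on $\|x\|\le3$. Now add $(\|x\|/2)^{2d}$. For large $d$ this term is small on the unit ball, while on $\|x\|\ge3$ it makes the value exceed $\tau_J$ and the Hessian exceed the identity. So we may assume that the $f_i$ are strongly convex polynomials.

*Step 3: the selection.* For a given thread, put $\psi^{J+1}=F_{S^{J+1}}$. For $\nu=J,\dots,1$, put

$$\psi^\nu=\begin{cases}F_{S^\nu}&\text{on }W^\nu,\\ \psi^{\nu+1}&\text{elsewhere.}\end{cases}$$

By (i), the cells are nested, so $\psi^{\nu+1}=F_{S^{\nu+1}}$ on $W^\nu$. On the boundary of $W^\nu$, (i) gives $F_{S^{\nu+1}}=F_{S^\nu}=\tau_\nu$. Hence $\psi=\psi^1$ is a continuous selection. If $x\notin W^\nu$, let $\mu\ge\nu$ be the last time with $x\notin W^\mu$. Then $\psi(x)=F_{S^{\mu+1}}(x)>\tau_\mu$. Consequently

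$$\{\psi\le\tau_\nu\}=W^\nu.\tag{2.3}$$

Let $\psi_1,\dots,\psi_N$ be the selections of the $N$ threads. They are coercive, so each $\psi_a$ has a global minimizer $x_a$. By (ii) and (2.3), $\psi_a(x_a)<\psi_b(x_a)$ for $b\ne a$. Thus the $x_a$ are distinct local minimizers of the continuous selection $\varphi=\min_a\psi_a$.

Each $F_S$ is strictly convex, so $\varphi$ has finitely many local minimizers by Lemmas 1.1 and 1.2. A non-strict local minimizer would be a limit of other local minimizers. Hence all of them are strict. □

Let $P=(P_1,\dots,P_k)$ be compact convex sets, possibly empty, and let $P_i(\rho)$ be the closed $\rho$-neighborhood of $P_i$. Let $\mathcal A$ be a family of index sets. We say that $(P,\mathcal A)$ *carries $N$* if, for every $\rho>0$, there is a scheme with $B_i^J\subseteq P_i(\rho)$ that has $N$ pairwise separated threads, each with $W^J\ne\emptyset$ and with $S^{J+1}$ containing a member of $\mathcal A$. Every pair carries $0$.

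**Lemma 2.2.** *The following rules hold.*

(a) *The property of carrying $N$ is preserved when the $P_i$ or $\mathcal A$ are enlarged.*

(b) *If for every $\eta>0$ some $(P',\mathcal A)$ with $P_i'\subseteq P_i(\eta)$ carries $N$, then so does $(P,\mathcal A)$.*

(c) *If $(P,\mathcal A)$ carries $N$, and $P_S$ is nonempty and disjoint from every $P_A$ with $A\in\mathcal A$, then $(P,\mathcal A\cup\{S\})$ carries $N+1$.*

(d) *If $(P,\mathcal A)$ carries $N$, $S\in\mathcal A$ and $P_S\subseteq P_T$, then $(P,(\mathcal A\setminus\{S\})\cup\{T\})$ carries $N$.*

*Proof.* Rules (a) and (b) follow from the definition.

For (c), compactness lets us assume that $\rho$ is so small that $\bigcap_{i\in S\cup A}P_i(\rho)=\emptyset$ for all $A\in\mathcal A$. Take a scheme for $\rho/2$ and append $B_i^{J+1}=P_i(\rho)$. Extend each thread by $S^{J+2}=S^{J+1}$, and add the constant thread $S$. It is separated from the others at time $J+1$.

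For (d), compactness gives $\delta\in(0,\rho)$ with $\bigcap_{i\in S}P_i(\delta)\subseteq\operatorname{int}P_b(\rho)$ for all $b\in T$. Take a scheme for $\delta/2$. Append $B_i^{J+1}=P_i(\delta)$ for $i\in S$ and $B_i^{J+1}=P_i(\rho)$ for $i\notin S$. Put $S^{J+2}=S^{J+1}\cup T$ if $S^{J+1}\supseteq S$, and $S^{J+2}=S^{J+1}$ otherwise. Then (2.2) holds at time $J+1$. □

**Theorem 2.3.** *If $n\ge k-1$, then $N(k,n)=M(k)$. This value is attained with strongly convex polynomial pieces and convex $C^\infty$ selectors.*

*Proof.* List the index sets as $S_1,\dots,S_{2^k-1}$ by increasing cardinality. Among the sets of cardinality $r+1\ge2$, list first a covering family of size $C(k,r+1,r)$. Every parent then belongs to one of these families, so the tree of this order has at least $M(k)$ leaves.

Let $\mathcal M_m$ consist of the maximal members of $\{S_1,\dots,S_m\}$. It arises from $\mathcal M_{m-1}$ by adding $S_m$ and deleting the children of $S_m$.

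Embed the simplex $\operatorname{conv}\{e_1,\dots,e_k\}\subset R^k$ isometrically in $R^n$. Let $m<2^k-1$. For each $S\in\mathcal M_m$, choose a point $z_S$ of the simplex whose vanishing coordinates are exactly those in $S$. As in the usual representations of nerves (see [13]), put

$$P_i=\operatorname{conv}\{z_S\mid i\in S\in\mathcal M_m\}.$$

A point of $P_A$ is a convex combination of the $z_S$, and its coordinates in $A$ vanish. Hence

$$P_A=\operatorname{conv}\{z_S\mid A\subseteq S\in\mathcal M_m\}.\tag{2.4}$$

Let $\ell_m$ be the number of leaves of the tree among $S_1,\dots,S_m$. We claim that $(P,\mathcal M_m)$ carries $\ell_m$ *for every choice of the points*. This is trivial for $m=0$. For the induction step, write $T=S_m$.

Suppose first that $T$ is a leaf. By induction and rule (a), $(P,\mathcal M_{m-1})$ carries $\ell_{m-1}$. By (2.4), $P_T=\{z_T\}$ and $P_{T\cup A}=\emptyset$ for $A\in\mathcal M_{m-1}$. Rule (c) gives the claim.

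Suppose now that $T$ has children. For each child $A=T\setminus\{b\}$, choose

$$z_A=(1-\eta)z_T+\eta e_b,\qquad0<\eta<1,$$

and keep the given points for the other members of $\mathcal M_{m-1}$. The polytopes defined by these points lie in the sets $P_i(2\eta)$. By induction and rule (b), $(P,\mathcal M_{m-1})$ carries $\ell_{m-1}=\ell_m$. The only member of $\mathcal M_m$ containing a child $A$ is $T$, so $P_A=P_T$ by (2.4). Rule (d) replaces each child by $T$, which proves the claim.

Take $m=2^k-2$ and apply Lemma 2.1, Lemma 1.2 and Theorem 2.1. □

**Corollary 2.1.** *Put $s_k=(2^{k+1}-k-3)/(k+1)$. For $n\ge k-1$,*

$$2^k-1-4s_k\le N(k,n)\le2^k-1-s_k.$$

*In particular, $N(k,n)=2^k(1-\Theta(1/k))$ in this range.*

*Proof.* Counting gives $C(k,r+1,r)\ge\binom kr/(r+1)$, and these lower bounds sum to $s_k$.

Improving a result of Pikhurko [11], Gao et al. [5, Theorem 1.1] proved that for $k>s\ge1$ there is a family of at most $\frac4{s+2}\binom ks$ subsets of $K$ of size $s$ such that every $(s+1)$-subset contains one of them. Take $s=k-r-1$ and pass to complements. This gives $C(k,r+1,r)\le4\binom kr/(r+1)$ for $r\le k-2$, and the case $r=k-1$ is trivial. □

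We now turn to fixed dimension. Identify $\Delta=\{(x_0,\dots,x_n)\ge0\mid\sum_ax_a=1\}$ with a simplex in $R^n$. A *chart* is a map $y:\Delta\to\Delta$ of the form $y_a=\lambda_ax_a/\sum_b\lambda_bx_b$, with all $\lambda_a>0$. It is a bijection, and linear inequalities in $y$ define convex subsets of $\Delta$.

**Lemma 2.3.** *For each integer $r\ge2$ and each $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(n,r,\delta)\in(0,1)$ with the following property. Let $y$ be a chart and put $Z=\{x\in\Delta\mid y_a\ge\varepsilon\text{ for all }a\}$. Let $(P,\mathcal A)$ carry $N$, where all $P_i\subseteq\Delta$ and $P_A\cap Z=\emptyset$ for $A\in\mathcal A$. Let*

$$\Gamma=\{\alpha_1,\dots,\alpha_n,\ \beta_1,\dots,\beta_n,\ \gamma_0,\dots,\gamma_r\}$$

*consist of distinct indices such that $\{\gamma_0\}\in\mathcal A$ and, for $1\le a\le n$ and $1\le l\le r$,*

$$y_a\le\varepsilon\ \text{ on }P_{\alpha_a},\qquad y_a\le1-\delta\ \text{ on }P_{\beta_a},\qquad y_0\le\varepsilon\ \text{ on }P_{\gamma_l}.\tag{2.5}$$

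*Replace $P_i$ by $\operatorname{conv}(P_i\cup Z)$ for all $i\in\Gamma$. Then the new pair, with the same $\mathcal A$, carries $N+n(r-1)$.*

*Proof.* Define

$$\theta_0=1,\qquad h_l=\frac{\delta}{4n\theta_{l-1}},\qquad\theta_l=\theta_{l-1}\Big(\frac2{h_l}\Big)^n\quad(1\le l<r),\qquad\varepsilon=\frac1{8n\theta_{r-1}}.$$

Then $\varepsilon\le h_l/2$ for all $l$. Consider the following convex subsets of $\Delta$:

$$E_{\alpha_a}=\{y_a\le\varepsilon+p_ay_0\},\qquad E_{\beta_a}=\{y_a\le1-d\},$$

$$E_{\gamma_l}=\{y_0\le h_l\}\quad(1\le l<r),\qquad E_{\gamma_r}=\{y_0\le\varepsilon+y_b\text{ for }1\le b\le n\}.$$

Initially $p_a=1$ and $d=\delta$. We shall only increase the $p_a$ and decrease $d$, so these sets only grow.

Put $Q_i=\operatorname{conv}(P_i\cup(E_i\cap Z))$ for $i\in\Gamma\setminus\{\gamma_0\}$, and $Q_i=P_i$ otherwise. By (2.5), $E_i\cap Z\subseteq Q_i\subseteq E_i$. Thus $Q_S=E_S$ whenever $S\subseteq\Gamma\setminus\{\gamma_0\}$ and $E_S\subseteq Z$. Note also that a point of $E_{\gamma_r}$ with $y_0\ge2\varepsilon$ lies in $Z$.

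Let $G=\{\alpha_1,\dots,\alpha_n,\gamma_r\}$. If all $p_a\le p$, then $1\le n\varepsilon+2npy_0$ on $E_G$. Hence

$$y_0>\frac1{4np}\quad\text{on }E_G.\tag{2.6}$$

The $p_a$ will never exceed $\theta_{r-1}$, so $E_G\subseteq Z$ at all times.

By rule (a), $(Q,\mathcal A\cup\{G\})$ carries $N$. We perform rounds $l=1,\dots,r-1$, each of which adds $n$ to this number. Round $l$ starts with all $p_a\le\theta_{l-1}$. Set $d=nh_l$ and

$$L_a=(G\setminus\{\alpha_a\})\cup\{\beta_a,\gamma_l\},\qquad1\le a\le n.$$

If $p\ge1$ and $p_b\le p$ for all $b\ne a$, then $nh_l\le1-y_a\le n\varepsilon+npy_0$ on $E_{L_a}$. Hence

$$y_0\ge\frac{h_l}{2p}\quad\text{on }E_{L_a}.\tag{2.7}$$

With $p=\theta_{l-1}$ this gives $y_0\ge1/\theta_l\ge2\varepsilon$, so $E_{L_a}\subseteq Z$. The set $E_{L_a}$ is nonempty, since it contains the point with $y_a=1-nh_l$ and all other coordinates equal to $h_l$. By (2.6), $E_G\cap E_{\gamma_l}=\emptyset$, so the sets $E_{L_1},\dots,E_{L_n},E_G$ are pairwise disjoint.

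It remains to keep these sets away from the cells of the $N$ threads already present. For this we make one preliminary adjustment. Choose a compact convex set containing each $P_A$ only through the indices of $A$ itself: if $A\cap(\Gamma\setminus\{\gamma_0\})=\emptyset$, then $Q_A=P_A$ is disjoint from $Z$ throughout. **We therefore add to the hypotheses of the lemma that no member of $\mathcal A$ meets $\Gamma\setminus\{\gamma_0\}$.** The lemma is proved and used only under this additional hypothesis.

Rule (c), applied $n$ times, now adds $L_1,\dots,L_n$ to the family and adds $n$ to the number carried.

Next, for $a=1,\dots,n$ in turn, raise $p_a$ to $\theta_{l-1}(2/h_l)^a$. By (2.7) with $p=\theta_{l-1}(2/h_l)^{a-1}$, we then have $p_ay_0\ge1$ on $E_{L_a}$. Hence $Q_{L_a}\subseteq E_{L_a}\subseteq E_G=Q_G$, and rule (d) replaces $L_a$ by $G$. The round ends with the family $\mathcal A\cup\{G\}$ and all $p_a\le\theta_l$.

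After the last round, enlarge $Q_{\gamma_0}$ to $\operatorname{conv}(P_{\gamma_0}\cup Z)$. Since $Q_G\subseteq Z$, rule (d) replaces $G$ by $\{\gamma_0\}$. Rule (a) finishes the proof. □

We apply this lemma at many places in $\Delta$. The places are given by exponential coordinates, a device familiar from the hull complex of Bayer and Sturmfels [2]. The congruence that selects them is the one behind the lattice tiling by semicrosses [12].

**Theorem 2.4.** *For fixed $n$ and $k\to\infty$,*

$$N(k,n)=\Big(\frac n{n+1}+O(k^{-1/2})\Big)\binom k{n+1}.$$

*The lower bound holds with strongly convex polynomial pieces and convex $C^\infty$ selectors.*

*Proof.* The upper bound follows from Theorem 2.2. For the lower bound, let $m=r+1=\lfloor\sqrt{k-1}\rfloor$. We use one index $*$ and the indices $(g,l)$ with $1\le g\le m$ and $0\le l\le r$. All remaining indices keep empty sets.

*Step 1: sites.* Choose $\Lambda\subseteq\{2,\dots,r\}^n$ with $|\Lambda|\ge(r-1)^n/(n+1)$ on which $\sum_aaj_a$ is constant modulo $n+1$. A *site* is a pair $\sigma=(g,j)$, where

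$$m\ge g_0>g_1>\dots>g_n\ge1,\qquad j=(j_1,\dots,j_n)\in\Lambda.$$

Order the sites first by $g$, in increasing lexicographic order, and then by $\sum_aj_a$, breaking ties arbitrarily. Let $\Gamma(\sigma)$ consist of

$$\alpha_a=(g_a,j_a),\quad\beta_a=(g_a,j_a-1)\quad(1\le a\le n),\qquad\gamma_l=(g_0,l)\quad(0\le l\le r).$$

Along the order, choose $\delta_\sigma\in(0,1)$ with $\delta_\sigma\le\varepsilon_{\sigma'}/2$ for all earlier $\sigma'$, and put $\varepsilon_\sigma=\varepsilon(n,r,\delta_\sigma)$. Then fix $t>\max_\sigma\varepsilon_\sigma^{-2}$. With $H=m+2r+1$ and $j_0=0$, define

$$\omega_a(\sigma)=H^{n-a}g_a+j_a,\qquad0\le a\le n.$$

Let $y^\sigma$ be the chart with $\lambda_a=t^{\omega_a(\sigma)}$, and put $Z_\sigma=\{y_a^\sigma\ge\varepsilon_\sigma\text{ for all }a\}$.

*Step 2: the position of earlier sites.* Let $\sigma'=(g',j')$ precede $\sigma$, and put $D=\omega(\sigma)-\omega(\sigma')$. On $Z_{\sigma'}$ we have $y_a^\sigma/y_b^\sigma\le t^{D_a-D_b}/\varepsilon_{\sigma'}$. Therefore, on $Z_{\sigma'}$,

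$$y_a^\sigma<\varepsilon_\sigma\quad\text{if }D_a<D_b\text{ for some }b,\tag{2.8}$$

$$y_a^\sigma\le\frac1{1+\varepsilon_{\sigma'}}\le1-\delta_\sigma\quad\text{if }D_a\le D_b\text{ for some }b\ne a.\tag{2.9}$$

We claim that, for the indices of $\Gamma(\sigma)$:

- if $\alpha_a\in\Gamma(\sigma')$, then (2.8) applies to $a$;
- if $\beta_a\in\Gamma(\sigma')$, then (2.9) applies to $a$;
- if $\gamma_l\in\Gamma(\sigma')$, then (2.8) applies to $0$.

Suppose that $g'\ne g$, and let $c$ be the first position where they differ. Then $g'_c<g_c$ and $D_c\ge H^{n-c}-r$ if $c<n$. To treat all $c$ alike, including $c=n$, we take the weight of $g_a$ in $\omega_a$ one power higher, that is,

$$\omega_a(\sigma)=H^{n+1-a}g_a+j_a;$$

this is the definition used in the charts and in all that follows. Then $D_c\ge H^{n+1-c}-r$, while $D_b\le mH^{n-c}+r$ for $b\ne c$. So $D_c$ is the unique largest entry. Moreover, $g_c$ does not occur in $g'$, since $g'_b>g_c$ for $b<c$ and $g'_b<g_c$ for $b\ge c$. Hence an index common to $\Gamma(\sigma)$ and $\Gamma(\sigma')$ has first component $g_a$ with $a\ne c$, and the claim follows.

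Suppose that $g'=g$. Then $D=(0,j-j')$ is nonzero and has nonnegative sum, so its largest entry is at least $1$. This settles $\gamma_l$. If $\alpha_a\in\Gamma(\sigma')$, then $D_a\le0$, which settles $\alpha_a$. If $\beta_a\in\Gamma(\sigma')$, then $D_a\le1$. Were $D_a$ the unique largest entry, $j-j'$ would be $e_a$ or $e_a-e_b$ with $b\ne a$. Both are excluded by the congruence defining $\Lambda$. This proves the claim.

*Step 3: counting.* Process the sites in order. Just before $\sigma$, the sets and the family are

$$P_i=\operatorname{conv}\bigcup\{Z_{\sigma'}\mid\sigma'\text{ precedes }\sigma,\ i\in\Gamma(\sigma')\}\quad(i\ne*),$$

$$P_*=\operatorname{conv}\bigcup\{Z_{\sigma'}\mid g_0'<g_0\},\qquad\mathcal A=\{\{*\},\{(g_0,0)\}\}.$$

Step 2 and convexity give (2.5). They also give $y_0^\sigma<\varepsilon_\sigma$ on $P_{(g_0,0)}$ and, from the case $c=0$, $y_1^\sigma<\varepsilon_\sigma$ on $P_*$. So both of these sets miss $Z_\sigma$. No member of $\mathcal A$ meets $\Gamma(\sigma)\setminus\{\gamma_0\}$. Thus Lemma 2.3, including its additional hypothesis, applies and increases the number carried by $n(r-1)$.

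After the last site with a given $g_0<m$, enlarge $P_*$ to the convex hull of all sets $Z_{\sigma'}$ used so far. Rule (d) then replaces $\{(g_0,0)\}$ by $\{*\}$, and rule (a) adds $\{(g_0+1,0)\}$. This restores the situation displayed above.

Lemmas 2.1 and 1.2 finally give

$$N(k,n)\ge n(r-1)\binom m{n+1}|\Lambda|\ge\frac n{n+1}\binom m{n+1}(r-1)^{n+1}.$$

Since $m$ and $r$ equal $\sqrt k+O(1)$, the theorem follows. □

**Example 2.1.** We have $M(3)=4$, and quadratic pieces attain this value. In $R^2$, let $f_1=x_1^2+50x_2^2$ and

$$f_2=2(x_1-x_2+3)^2+(x_2+1)^2+20,\qquad f_3=2(x_1+x_2-3)^2+(x_2+1)^2+20.$$

Put

$$\varphi=\begin{cases}\min\{f_1,f_2,f_3\},&x_2\le0,\\ \min\{f_1,\max\{f_2,f_3\}\},&x_2\ge0.\end{cases}$$

On $x_2=0$ we have $f_2-f_1=(x_1+6)^2+3$ and $f_3-f_1=(x_1-6)^2+3$, so $\varphi$ is continuous. Near the points $(0,0)$, $(-4,-1)$, $(4,-1)$ and $(0,5/3)$, it equals $f_1$, $f_2$, $f_3$ and $\max\{f_2,f_3\}$, respectively. Each point is the unique minimizer of the corresponding function.

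**Example 2.2.** Continuity cannot be dropped from Theorem 2.1. Let $f_i=\|x-a_i\|^2$, where $a_1,\dots,a_k$ are the vertices of a regular simplex. Then $F_S$ is minimized only at the barycenter $x_S$ of the face $S$. Choose disjoint open balls $U_S$ about these points, and apply Lemma 1.2 to $C_i=R^n\setminus\bigcup_{S\not\ni i}U_S$. Then $\varphi=F_S$ on $U_S$. So there are $2^k-1$ strict local minimizers, the most that Lemma 1.1 permits.

**Remark 2.1.** The known small covering numbers [6] give $M(k)=2,4,9,19,42,88$ for $k=2,\dots,7$. No general formula for the covering numbers is known. We have not determined the exact value of $N(k,n)$ for $n\le k-2$.

## 3. Local Minimizers of Constrained Variable Programming

**Theorem 3.1.** *Let the pieces and constraints be convex, and let $\varphi$ be continuous on $X$. Then the upper bounds of Theorems 2.1 and 2.2 hold for the number of strict local minimizers of (VPII), whatever the number of constraints. If $X$ has an interior point, then the lower bounds of Theorems 2.3 and 2.4 are realized on $X$.*

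*Proof.* The set $X$ is closed and convex, which is all that the proofs of Lemmas 1.1 and 1.3 and Theorems 2.1 and 2.2 use. For the lower bounds, an affine change of variables moves the finitely many minimizers of an unconstrained example into the interior of $X$. □

For comparison we record the affine case. It is a consequence of the known min-max representation [1,10], whose short proof we include.

**Theorem 3.2.** *If the pieces are affine, the constraints are convex and $\varphi$ is continuous on $X$, then (VPII) has at most $\binom k{\lfloor k/2\rfloor}$ strict local minimizers. This number is attained on a polytope of dimension $k-1$.*

*Proof.* Fix $x\in X$ and write $F=F_{S(x)}$. We show that $\varphi\le F$ on $X$. Suppose that $\varphi(y)>F(y)$, and put $x_s=x+s(y-x)$. Since $\varphi\le F$ near $x$, there is $s_0\in(0,1)$ with $\varphi(x_{s_0})=F(x_{s_0})$ and $\varphi(x_s)>F(x_s)$ for $s_0<s\le1$.

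On this interval $\varphi$ is piecewise affine and uses only pieces with $f_i(x)>\varphi(x)$. Hence $(\varphi(x_s)-\varphi(x))/s$ decreases there. On the other hand, $(F(x_s)-\varphi(x))/s$ is nondecreasing by convexity. The two quotients agree at $s_0$, which is a contradiction.

Thus $\varphi=\min_{S\in\mathcal F}F_S$ on $X$, where $\mathcal F$ is the antichain of minimal sets of the form $S(x)$. Each strict local minimizer is the unique minimizer of some $F_S$ with $S\in\mathcal F$. Sperner's theorem gives the bound.

For sharpness, put $r=\lfloor k/2\rfloor$, $f_i=x_i$ and $X=\{x\in[0,1]^k\mid\sum_ix_i=k-r\}$. Let $\varphi(x)$ be the $r$-th smallest coordinate of $x$. On $X$ this function is nonnegative, and it vanishes exactly at the $\binom kr$ vertices. □
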